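\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sign}{\operatorname{sign}}

\title{The VC dimension of Boolean functions with concentrated spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the asymptotic VC dimension of signs of $k$-term polynomials on $\{\pm1\}^n$.
Mixon and Peterson placed this dimension between $\max\{n,k\}$ and roughly $2nk$, and asked for its value.
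We show that it has order $k\log(2^{n+1}/k)$ for every $k\leq2^n$, and that it equals $(1+o(1))\,k\log_2(2^n/k)$ whenever $k=o(2^n)$ and $k\notin\{2,4,6,8,10\}$.
We also show that this formula fails for $k=2$ and $k=4$.
The shattered sets come from random linear codes.
A few open problems close the paper.
\end{abstract}

\section{Introduction}

Fourier analysis is a basic tool for learning Boolean functions.
Functions with small constant-depth circuits have concentrated spectra~\cite{LinialMN:93}, and functions of small spectral norm are signs of sparse polynomials~\cite{BruckS:92}.
Guided by an analogy between circuits and neural networks, Mixon and Peterson~\cite{MixonP:15} proposed to classify data with the class $C_{n,k}$ of signs of $k$-term polynomials on $\{\pm1\}^n$.
The amount of data this requires is governed by the VC dimension $h(n,k)$ of the class.
They proved that
\[
\max\{n,k\}\leq h(n,k)\leq 2k\log_2(e2^{n+1}/k),
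\]
and they posed the problem of determining $h(n,k)$.

The closest later work concerns $k$-sparse halfspaces in $\R^N$.
Their VC dimension is at most $2k\log_2(eN/k)$ by Abramovich and Grinshtein~\cite{AbramovichG:17}, and at least $k(\lfloor\log_2(N/k)\rfloor+1)$ by Ahsen and Vidyasagar~\cite{AhsenV:17}.
The upper bound applies to $C_{n,k}$ with $N=2^n$.
The lower bound does not, because it is free to choose any points of $\R^N$, whereas our points must be rows of the Walsh--Hadamard matrix.
Other related work treats Boolean functions that are themselves sparse polynomials~\cite{HavivR:15}, and the number of terms needed to shatter the entire cube~\cite{ODonnellS:08,Oztop:06}.
To our knowledge, even the order of magnitude of $h(n,k)$ has remained open.

This paper finds the order of magnitude for all $k$, as well as the leading constant:
\[
h(n,k)=(1+o(1))\,k\log_2(2^n/k)
\qquad\text{as }2^n/k\rightarrow\infty,
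\]
uniformly over $k\notin\{2,4,6,8,10\}$.
The upper bound is a routine sharpening of the known counting arguments.
Our contribution is the lower bound, which says that essentially every bit spent on naming the $k$ monomials can store one arbitrary label.

Section~2 gives definitions and rephrases shattering in terms of linear codes.
Section~3 states the main theorem, reduces it to two lower bounds, and shows that some values of $k$ must be excluded.
Sections~4 and~5 prove the two lower bounds, for few and for many terms respectively.
Section~6 collects what remains open.

\section{Background}

We start with the function class.

\begin{definition}
The class $C_{n,k}$ consists of the functions $\sign(p)\colon\{\pm1\}^n\rightarrow\{\pm1\}$, where $p$ is a real linear combination of at most $k$ monomials $x^S:=\prod_{j\in S}x_j$ and has no zeros on the cube.
A set of points is \textbf{shattered} if each of its $\pm1$ labelings extends to a member of $C_{n,k}$.
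The \textbf{VC dimension} $h(n,k)$ is the maximum size of a shattered set.
\end{definition}

Note that $h$ is nondecreasing in both arguments.
Throughout, vectors are multiplied entrywise, $t_+:=\max\{t,0\}$, $t_-:=(-t)_+$, and implied constants are absolute unless they carry a subscript.
Random elements of finite sets are uniform unless we say otherwise.

\begin{definition}
A \textbf{code} of length $m$ is a subgroup $\cC$ of $\{\pm1\}^m$, and its \textbf{dimension} is $\log_2|\cC|$.
We say $\cC$ \textbf{$k$-represents} $y\in\{\pm1\}^m$ if some real linear combination $p$ of at most $k$ members of $\cC$ satisfies $y_ip_i>0$ for every $i$.
\end{definition}

Given $n$ generators of $\cC$, write them as the columns of an $m\times n$ matrix.
The rows are points of $\{\pm1\}^n$, and $\cC$ lists the values of the monomials at these points.
Zeros of a polynomial elsewhere on the cube can be removed by perturbing a coefficient.
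Hence $h(n,k)\geq m$ whenever a code of dimension at most $n$ $k$-represents every $y\in\{\pm1\}^m$.
In fact, it suffices to represent most $y$, by an argument that Goblick~\cite{Goblick:62} and Cohen~\cite{Cohen:83} used for covering codes:

\begin{lemma}
\label{lem.square}
Suppose a code of dimension at most $d$ $k$-represents all but a fraction $\beta$ of $\{\pm1\}^m$.
If $\beta^{2^s}<2^{-m}$, then $h(d+s,k)\geq m$.
\end{lemma}

\begin{proof}
If $B$ is the set that $\cC$ fails to represent, then the code $\cC\cup g\cC$ fails only within $B\cap gB$.
For random $g\in\{\pm1\}^m$, the expected density of $B\cap gB$ is the square of the density of $B$.
Pick $g$ that does at least this well, and repeat $s$ times.
\end{proof}

Both lower bounds involve the function
\[
\iota(x):=\frac{(1+x)\ln(1+x)+(1-x)\ln(1-x)}{2}=\sum_{j\geq1}\frac{x^{2j}}{2j(2j-1)},
\qquad |x|\leq1.
\]
Since $\iota(1)=\ln2$, we have $\iota(x)\leq x^2\ln2$ and $\iota(x)\leq x^2/2+x^4/5$.
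For $0<\alpha\leq1$, the bound $\binom{1+\alpha}{2j}\leq\frac{\alpha(1+\alpha)}{2j(2j-1)}$ gives
\begin{equation}
\label{eq.renyi}
\frac{(1+x)^{1+\alpha}+(1-x)^{1+\alpha}}{2}\leq\exp\big(\alpha(1+\alpha)\iota(x)\big).
\end{equation}
We also use Talagrand's concentration inequality in the following form:

\begin{theorem}[a rescaled case of Theorem~6.10 in~\cite{BoucheronLM:13}]
\label{thm.talagrand}
If $f\colon\R^m\rightarrow\R$ is convex and $\lambda$-Lipschitz in the Euclidean norm, then a random $g\in\{\pm1\}^m$ satisfies $\Pr(f(g)>\E f(g)+t)\leq e^{-t^2/(8\lambda^2)}$ for every $t>0$.
\end{theorem}

\section{Determining the VC dimension}

From now on, $1\leq k\leq2^n$ and
\[
L:=\log_2(2^n/k).
\]
Here is our main result:

\begin{theorem}
\label{thm.main}
If $k\notin\{2,4,6,8,10\}$, then
\[
k\big(L-O(L^{4/5})\big)\leq h(n,k)\leq k\big(L+\log_2(L+1)+6\big).
\]
The upper bound holds for every $k$, as does the estimate $h(n,k)=\Theta(k(L+1))$.
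\end{theorem}

The lower bound combines the next two theorems, which are proved in Sections~4 and~5.
Each gives a smaller error term in part of the range.

\begin{theorem}
\label{thm.few}
If $k\notin\{2,4,6,8,10\}$, then $h(n,k)\geq k(n-O(\sqrt{kn}))$.
For fixed odd $k$, we further have $h(n,k)\geq kn-O_k(\log n)$.
\end{theorem}

\begin{theorem}
\label{thm.many}
If $L\geq2$, then $\displaystyle h(n,k)\geq kL\bigg(1-O\bigg(\frac{\ln^7L}{\sqrt{\min\{k,L\}}}\bigg)\bigg)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
Put $m:=h(n,k)$.
Then $m\geq k$, since the Walsh--Hadamard matrix has an invertible $k\times k$ submatrix.
For the upper bound, we count as in~\cite{AbramovichG:17}.
By Sauer's lemma~\cite{Sauer:72}, any $k$ fixed monomials produce at most $(em/k)^k$ sign patterns on $m$ points, and so $2^m\leq(e2^n/k)^k(em/k)^k$.
Thus $x:=m/k$ satisfies $x-\log_2x\leq L+2\log_2e$.
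The left-hand side increases for $x\geq2$.
The inequality fails at $x=L+\log_2(L+1)+6$, because this number is at most $6(L+1)$ and $\log_26+2\log_2e<6$.

For the lower bound, we may assume that $L$ is large.
If $k\leq L^{3/5}$, then $L\leq n\leq2L$, and Theorem~\ref{thm.few} gives the claim.
If $k>L^{3/5}$, then Theorem~\ref{thm.many} gives $m\geq k(L-O(L^{7/10}\ln^7L))$.
For the last assertion, use $m\geq k$ when $L$ is bounded and $h(n,k)\geq h(n,k-1)$ when $k$ is one of the five excluded values.
\end{proof}

The excluded values cannot all be restored, since two or four terms store noticeably fewer than $n$ labels per term:

\begin{proposition}
\label{prop.exceptions}
We have $h(n,2)=n+1$, and there is $c>0$ such that $h(n,4)\leq(4-c)n+O(1)$.
\end{proposition}

\begin{proof}
Pass to additive notation, in which signed monomials are affine functions $\F_2^n\rightarrow\F_2$.
The class $C_{n,2}$ contains only these functions, so its VC dimension is $n+1$.

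Next consider $\sign(\sum_{j=1}^4a_j\chi_j)$, where the $\chi_j$ are signed monomials.
After reordering and perturbing, $a_1>a_2>a_3>a_4>0$ and no signed sum of the $a_j$ vanishes.
The set on which this function differs from $\chi_1$ is then empty, or $\{\chi_2=\chi_3=-\chi_1\}$, or $\{\chi_2=\chi_3=\chi_4=-\chi_1\}$.
So every member of $C_{n,4}$ has the form $\ell_0+\ell_1\ell_2\ell_3$ with each $\ell_j$ affine.

Let $X$ be a shattered set of size $m$.
If $Y\subseteq X$ and the vectors $(1,x)$ with $x\in Y$ have rank $\rho$, then counting restrictions to $Y$ gives $|Y|\leq4\rho$.
By the matroid partition theorem~\cite{Edmonds:65}, this condition implies that $X$ splits into four affinely independent sets.
On each of them, a random product $\ell_1\ell_2\ell_3$ takes independent values, equal to $1$ with probability $1/8$.
By Hoeffding's inequality, at most a fraction $4\cdot2^{-c'm}$ of the triples have product $1$ at more than $m/5$ points of $X$, where $c'>0$ is absolute.
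The other triples yield at most $\binom{m}{\leq m/5}\leq2^{0.73m}$ different products on $X$.
Therefore
\[
2^m\leq2^{n+1}\big(2^{0.73m}+2^{3n+5-c'm}\big),
\]
and so $m\leq\max\{(n+2)/0.27,\ (4n+7)/(1+c')\}$.
\end{proof}

\section{Shattering with few terms}

In this section, we fix the coefficients and vary only the monomials.
Let $F\colon\{\pm1\}^k\rightarrow\{\pm1\}$ be the sign of a linear form, and identify subsets of $[k]$ with vectors in $\F_2^k$.
For a subspace $V\subseteq\F_2^k$ and random $\xi\in\{\pm1\}^k$, put
\[
F_V(\xi):=\sum_{S\in V}\hat F(S)\xi^S,
\qquad
W(V):=\E F_V^2,
\qquad
I(V):=\frac{\E\,\iota(F_V)}{\ln2}\leq W(V).
\]
Then $F_V$ is the conditional expectation of $F$ given $\xi^V:=(\xi^S)_{S\in V}$, and $I(V)$ is the mutual information between $F$ and $\xi^V$ in bits.
We need a choice of $F$ for which no subspace holds more than its share of this information.
Subspace conditions of this kind also govern the thresholds for random linear codes found by Mosheiff et al.~\cite{MosheiffRRSW:19}.

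\begin{lemma}
\label{lem.balanced}
For odd $k$, let $F(\xi)=\sign(\xi_1+\cdots+\xi_k)$.
For even $k\geq12$, let
\[
F(\xi)=\sign\big(2(\xi_1+\cdots+\xi_{k-3})+\xi_{k-2}+\xi_{k-1}+\xi_k\big).
\]
Then $I(V)\leq(\dim V)/k$ for every $V$.
For odd $k$, the inequality is strict when $0<\dim V<k$.
\end{lemma}

\begin{proof}
Both $J=W$ and $J=I$ satisfy $J(V+V')+J(V\cap V')\geq J(V)+J(V')$.
For $W$, this is because $W(V)$ is a sum of nonnegative weights over $V$.
For $I$, it follows from $I(V)=\dim V-H(\xi^V\mid F)$ and the submodularity of entropy.
The maximizers of $J(V)-(\dim V)/k$ are therefore closed under sums, and the largest one is invariant under every permutation of coordinates that preserves $F$.
So it suffices to check invariant subspaces.
Since $F$ is odd, $\hat F(S)=0$ whenever $|S|$ is even.

Suppose $k$ is odd.
The invariant subspaces are $0$, $\{\emptyset,[k]\}$, the even sets and $\F_2^k$.
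The corresponding values of $W$ are $0$, $\hat F([k])^2$, $0$ and $1$.
Taking the discrete derivative in $\xi_1$ shows that
\begin{equation}
\label{eq.majority}
\hat F(\{1\})=q_k,
\qquad
\hat F([k])=(-1)^{(k-1)/2}q_k,
\qquad\text{where }
q_k:=2^{1-k}\binom{k-1}{(k-1)/2}.
\end{equation}
Parseval's identity gives $q_k^2\leq1/k$.
Hence $I(V)\leq W(V)\leq(\dim V)/k$ for all $V$.
The last inequality is strict when $0<\dim V<k$, because $W(V)$ is a dyadic rational and $k$ is odd.

Suppose $k\geq12$ is even.
Put $a:=k-3$, $\sigma:=\xi_1+\cdots+\xi_a$, $\phi:=\sigma1_{\{|\sigma|=1\}}$ and $p:=\Pr(|\sigma|=1)=2aq_a/(a+1)$.
If $e_1,e_2,e_3$ are the elementary symmetric polynomials in the last three variables, then
\[
F=\sign(\sigma)-\tfrac14\phi\,(1+e_2)+\tfrac14\phi^2(e_1+e_3).
\]
So the coefficients $\hat F(S)$ with $S\not\subseteq[a]$ have magnitude at most $p/4\leq q_a/2$, and their squares sum to $7p/16$.
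Also, $\hat\phi([a])=(-1)^{(a-1)/2}p$, and so \eqref{eq.majority} gives $|\hat F([a])|=q_a-p/4\leq0.55q_a$.
A subspace $V$ that is invariant under permutations of $[a]$ falls into one of three cases.
\begin{itemize}
\item
Every member of $V$ meets $[a]$ in $\emptyset$ or $[a]$.
Then $\dim V\leq4$, so $V$ has at most $2\dim V$ members of odd size.
Each has $\hat F(S)^2\leq0.55^2/a\leq1/(2k)$, and so $W(V)\leq(\dim V)/k$.
\item
The subsets of $[a]$ in $V$ are exactly the even ones.
Then $W(V)\leq7/16<(k-4)/k\leq(\dim V)/k$.
\item
$V$ contains all subsets of $[a]$, and so has codimension $j\leq3$.
With $H_2$ denoting binary entropy, we have $1-I(V)=p\,2^{j-3}H_2(2^{-j})\geq0.18jp$.
Now $pk=189/32$ when $k=12$, and passing from $k$ to $k+2$ multiplies $pk$ by $(a+2)(a+5)/(a+3)^2>1$.
Hence $1-I(V)\geq j/k$.
\end{itemize}
In each case, $I(V)\leq(\dim V)/k$.
\end{proof}

We now show that random points admit most labelings.

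\begin{proof}[Proof of Theorem~\ref{thm.few}]
Take $F$ from Lemma~\ref{lem.balanced}, let $\ell$ and $r$ be positive integers, and put $m:=k\ell$.
Each matrix $U\in\F_2^{k\times r}$ defines a function $f_U(\xi,x):=F(\xi\cdot(-1)^{Ux})$ on $\{\pm1\}^k\times\F_2^r$, which we regard as a member of $C_{k+r,k}$.
Draw points $(\xi_i,x_i)$ and labels $y_i\in\{\pm1\}$ independently for $i\in[m]$, and put
\[
Z:=\E_U\prod_{i=1}^m\big(1+y_if_U(\xi_i,x_i)\big).
\]
Then $Z>0$ exactly when some $f_U$ fits all of the labels.

Expand the first factor in $\Pr(Z>0)=\E[Z\cdot Z^{-1}1_{\{Z>0\}}]$ as an average over $U$.
The substitution $\xi_i\mapsto\xi_i(-1)^{Ux_i}$ preserves both $Z$ and the distribution of the points, so every $U$ contributes the same amount as $U=0$.
Thus $\Pr(Z>0)=\E_*[1/Z]$, where under $\E_*$ the points are random and $y_i=F(\xi_i)$.

For random $x$, we have $\E_xf_U(\xi,x)=F_V(\xi)$ with $V=(\operatorname{im}U)^\perp$.
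A given $V$ arises from at most a fraction $2^{-r\dim V}$ of all $U$, and $F_V=0$ when $V=0$.
So averaging over the $x_i$ under $\E_*$ gives
\[
\E_*[Z\mid\xi_1,\ldots,\xi_m]\leq1+\sum_{V\neq0}Y_V,
\qquad
Y_V:=2^{-r\dim V}\prod_{i=1}^m\big(1+F(\xi_i)F_V(\xi_i)\big).
\]
By Jensen's inequality,
\begin{equation}
\label{eq.miss}
\Pr(Z=0)\leq1-\E\,\frac{1}{1+\sum_{V\neq0}Y_V}\leq\sum_{V\neq0}\E\min\{1,Y_V\}.
\end{equation}
Given $\xi^V$, the value $F(\xi)$ equals $\pm1$ with probability $(1\pm F_V(\xi))/2$.
For $0<\alpha\leq1$, we may therefore apply \eqref{eq.renyi} to get
\begin{equation}
\label{eq.YV}
\E\min\{1,Y_V\}\leq\E Y_V^\alpha\leq2^{-\alpha(r\dim V-(1+\alpha)mI(V))}.
\end{equation}
Take $r:=\lceil(1+\alpha)\ell+(k+2)/\alpha\rceil$.
By Lemma~\ref{lem.balanced}, the bound in \eqref{eq.YV} is at most $2^{-(k+2)\dim V}$.
There are at most $2^{kj}$ subspaces of dimension $j$, and so $\Pr(Z=0)\leq1/3$.
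Some choice of points thus admits at least two thirds of all labelings, and Lemma~\ref{lem.square} gives
\[
h\big(k+r+\lceil\log_2m\rceil,\,k\big)\geq k\ell.
\]
The first claim is vacuous unless $k\leq n$, and then it follows with $\alpha=\sqrt{k/n}$ and $\ell=n-O(\sqrt{kn})$.

For fixed odd $k$, take $r:=\ell+2$ instead.
If $V=\F_2^k$, then $Y_V=4^{-k}\leq1/4$.
For small $\alpha=\alpha(k)$, every other $V\neq0$ has $(1+\alpha)kI(V)<\dim V$, and so the bound in \eqref{eq.YV} tends to $0$ as $\ell\rightarrow\infty$.
For large $\ell$, \eqref{eq.miss} again gives $\Pr(Z=0)\leq1/3$, and we may take $\ell=n-O_k(\log n)$.
\end{proof}

\section{Shattering with many terms}

For large $k$, we build the polynomial in rounds and view its values as a random walk in $\R^m$ that must end in a prescribed orthant.
We steer the walk with a discrete version of F\"ollmer's drift~\cite{Follmer:85,Lehec:13}, whose total energy is the relative entropy $m\ln2$ of the orthant.
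Each term of the polynomial will pay for about $L\ln2$ of this energy, which explains the relation $m\approx kL$.
We realize each step by sampling codewords, as in Maurey's empirical method~\cite{Pisier:81}.
Related step-by-step constructions appear in boosting~\cite{Freund:95} and in encoders for sparse regression codes~\cite{VenkataramananST:12}.
Those encoders choose from independent Gaussian vectors, whereas our vectors must form a group.

Call a code $\cC$ \textbf{isotropic} if a random $c\in\cC$ satisfies $\E c_ic_j=0$ whenever $i\neq j$.
For such a code, let $\|\cdot\|_\cC$ be the norm on $\R^m$ whose unit ball is the convex hull of $\pm\cC$.
Since $u=\E_c\langle u,c\rangle c$ and $\E_c\langle u,c\rangle^2=\|u\|_2^2$, we have
\begin{equation}
\label{eq.parseval}
\|u\|_\cC\leq\|u\|_2\leq\max_{c\in\cC}|\langle u,c\rangle|
\qquad\forall u\in\R^m.
\end{equation}
Throughout this section, $r$ is a sufficiently large integer, and
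\begin{equation}
\label{eq.standing}
\frac{\ln r}{\sqrt r}\leq\eps\leq\frac{1}{\ln^3r},
\qquad
m\geq\frac{r\ln^7r}{\eps^2},
\qquad
z:=\sqrt{2r\ln2},
\qquad
d:=\lceil(1+4\eps)r\rceil.
\end{equation}

Our first task is to improve the left-hand inequality in \eqref{eq.parseval} by the factor $z$ for well-spread vectors with random signs.
One code must serve for all magnitudes, because the magnitudes that we encounter will depend on the code.
(Doron et al.~\cite{DoronLMNRR:26} prove uniform estimates of a related kind for codes of constant rate.)
We begin with short codes, where we use a truncated Riesz product.

\begin{lemma}
\label{lem.short}
If $10r\leq M\leq r^{16}$, then there is an isotropic code $\cC$ of length $M$ and dimension $d$ such that a random $g\in\{\pm1\}^M$ satisfies $\E(\|gb\|_\cC-1)_+\leq r^{-3}$ for every $b\in\R^M$ with
\[
\|b\|_2\leq z,
\qquad
\|b\|_\infty\leq1,
\qquad
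\|b\|_4^4\leq\min\Big\{\eps r,\ \frac{r^{3/2}}{\sqrt M\ln^3r}\Big\}.
\]
\end{lemma}

\begin{proof}
Put $D:=\lfloor r/(40\log_2r)\rfloor$, draw $x_1,\ldots,x_M\in\F_2^d$ independently, and let $\cC$ consist of the vectors $((-1)^{\langle u,x_i\rangle})_{i=1}^M$ with $u\in\F_2^d$.
By the union bound and Hoeffding's inequality, the following hold except with probability at most $M^D2^{-d}+2^{d+1}e^{-9r/2}<1$:
\begin{itemize}
\item[(i)] $\E_{c\in\cC}\,c^S=0$ whenever $1\leq|S|\leq D$.
\item[(ii)] Codewords $c,c'$ that come from distinct $u$ satisfy $|\langle c,c'\rangle|\leq3\sqrt{rM}$.
\end{itemize}
Fix such a code.
It is isotropic by (i), and it has dimension $d$ by (ii).

Given $b$, put $\Lambda:=2^{(1+3\eps)r}$, $P(g):=\prod_i(1+b_ig_i)$ and $\theta:=P1_{\{P\leq\Lambda\}}$.
Then $P\geq0$, $\E P=1$ and $\E g_iP(g)=b_i$.
Since $\sum_i\iota(b_i)\leq r\ln2+\eps r/5\leq(1+\eps/2)r\ln2$, inequality \eqref{eq.renyi} bounds the mass lost to truncation:
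\[
\tau:=\E(P-\theta)\leq\Lambda^{-\eps}\,\E P^{1+\eps}\leq2^{-\eps^2r}.
\]

Next, we estimate the autocorrelation $R(c):=\E_g\theta(g)\theta(gc)$, which satisfies
\[
0\leq R(c)\leq\min\Big\{\Lambda,\ \prod_i(1+b_i^2c_i)\Big\}.
\]
Let $\cE$ be the set of $c\in\cC$ with $|\sum_ib_i^2c_i|>D/20$.
Add the members of $\cE$ with appropriate signs and take the inner product with $(b_i^2)_i$.
Cauchy--Schwarz and (ii) give
\[
|\cE|^2(D/20)^2\leq\|b\|_4^4\big(|\cE|M+3|\cE|^2\sqrt{rM}\big).
\]
If $|\cE|\geq M$, this implies $(D/20)^2\leq4r^2/\ln^3r$, which is false for large $r$.
So $|\cE|<M$.

We compare $R$ with the low-degree polynomial $Q(c):=\sum_{|S|<D}\prod_{i\in S}b_i^2c_i$.
Note that $\|b\|_4^4\leq r/\ln^3r\leq D/20$.
For $c\in\cC\setminus\cE$ and complex $\omega$ with $|\omega|=2$, we therefore have
\[
\Big|\prod_i(1+\omega b_i^2c_i)\Big|\leq\exp\Big(2\Big|\sum_ib_i^2c_i\Big|+2\|b\|_4^4\Big)\leq e^{D/5}.
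\]
By Cauchy's estimate, the coefficient of $\omega^j$ in this product has magnitude at most $e^{D/5}2^{-j}$.
Summing over $j\geq D$ gives $R(c)\leq Q(c)+2^{1-D/2}$.
For $c\in\cE$, the crude bound $|Q(c)|\leq(2r)^D\leq\Lambda$ gives $R(c)\leq Q(c)+2\Lambda$.
By (i), $\E_cQ(c)=1$ and $\E_cQ(c)c_i=b_i^2$.
With $\delta:=2^{2-D/2}+4M2^{-\eps r}$, we conclude that
\begin{equation}
\label{eq.R}
\E_cR(c)\leq1+\delta,
\qquad
\E_cR(c)(1+c_i)\leq1+b_i^2+\delta.
\end{equation}

Finally, put $Z(g):=\E_c\theta(gc)$ and $\mu(g):=\E_c\theta(gc)c$, so that $\|\mu\|_\cC\leq Z$.
Since $\cC$ is a group,
\[
\E Z=1-\tau,
\qquad
\E Z^2=\E_cR(c),
\qquad
|\E g_i\mu_i-b_i|\leq\tau,
\qquad
\E\mu_i^2=\E_cR(c)c_i.
\]
Then \eqref{eq.R} gives $\E(Z-1)^2\leq\delta+2\tau$ and $\E\mu_i^2\leq1+b_i^2+\delta-(1-\tau)^2$, whence $\E(\mu_i-g_ib_i)^2\leq\delta+4\tau$.
By \eqref{eq.parseval}, $\|gb\|_\cC\leq Z+\|\mu-gb\|_2$, and so
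\[
\E(\|gb\|_\cC-1)_+\leq\sqrt{\delta+2\tau}+\sqrt{M(\delta+4\tau)}.
\]
By \eqref{eq.standing}, both $\delta$ and $\tau$ are at most $2^{-\ln^2r}$, which proves the lemma.
\end{proof}

A tensor product with the Walsh--Hadamard matrix removes the restriction on length.

\begin{lemma}
\label{lem.long}
There is an isotropic code $\cC$ of length $m$ and dimension at most $d+\log_2m$ such that a random $g\in\{\pm1\}^m$ satisfies
\[
\Pr\big(\|gb\|_\cC>1+\eps\big)\leq r^{-1}e^{-m/r^{16}}
\]
for every $b\in\R^m$ with $\|b\|_2\leq z$ and $\|b\|_\infty^2\leq z^2/(\eps m)$.
\end{lemma}

\begin{proof}
Suppose $m\leq r^{16}$.
We have $\|b\|_4^4\leq2r^2/(\eps m)$, so by \eqref{eq.standing}, Lemma~\ref{lem.short} applies to $b$ with $M=m$.
Markov's inequality bounds the probability by $r^{-3}/\eps\leq(er)^{-1}$, as required.

Now suppose $m>M:=r^{16}$, and let $\cC_0$ be the code of length $M$ from Lemma~\ref{lem.short}.
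By homogeneity, a random $g'\in\{\pm1\}^M$ satisfies
\begin{equation}
\label{eq.homog}
\E\|g'u\|_{\cC_0}\leq(1+r^{-3})\big(\|u\|_2/z+r^2\|u\|_4\big)
\qquad\forall u\in\R^M.
\end{equation}
Put $s:=\lceil\log_2(m/M)\rceil$, and let $\cC_1$ consist of all $c\otimes\chi$, where $c\in\cC_0$ and $\chi$ is a character of $\F_2^s$.
This code is isotropic, and it has length $M2^s\in[m,2m]$ and dimension $d+s$.
Obtain $\cC$ by keeping $m$ of its coordinates.
Deleting coordinates preserves isotropy and cannot increase the norm, so we may pad $b$ with zeros and work with $\cC_1$.

Write $gb=\E_\chi\,u^\chi\otimes\chi$, where $u^\chi_i:=\sum_{x\in\F_2^s}g_{i,x}b_{i,x}\chi(x)$.
Then $\|gb\|_{\cC_1}\leq\E_\chi\|u^\chi\|_{\cC_0}$.
For each $\chi$, the entries of $u^\chi$ are independent Rademacher sums with variances at most $2^sz^2/(\eps m)\leq r^2/(2M)$.
So $u^\chi$ has the same distribution as $g'u^\chi$ for independent $g'$, and
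\[
\E\|u^\chi\|_2^2=\|b\|_2^2\leq z^2,
\qquad
\E\|u^\chi\|_4^4\leq3M\Big(\frac{r^2}{2M}\Big)^2\leq r^{-12}.
\]
Now \eqref{eq.homog} gives $\E\|gb\|_{\cC_1}\leq(1+r^{-3})(1+r^{-1})\leq1+\eps/2$.
The map $g\mapsto\|gb\|_{\cC_1}$ is convex, and it is $\|b\|_\infty$-Lipschitz by \eqref{eq.parseval}.
Theorem~\ref{thm.talagrand} bounds the desired probability by
\[
e^{-\eps^3m/(32z^2)}\leq e^{-m/r^3}\leq r^{-1}e^{-m/r^{16}}.\qedhere
\]
\end{proof}

We turn to the drift.
Let $\Phi$ be the standard normal distribution function, and put
\[
\psi(w):=-\ln\Phi(w),
\qquad
v(w):=-\psi'(w)=\Phi'(w)/\Phi(w).
\]
The next lemma describes one round of the walk in one coordinate.
The potential $\psi$, which starts at $\psi(0)=\ln2$, pays for the energy, and an exponential potential records progress.

\begin{lemma}
\label{lem.step}
We have $0<v(w)\leq1+w_-$ for every $w\in\R$.
Suppose $c_1,\ldots,c_j$ are independent $\pm1$ variables with mean $\sqrt{\eps/j}\,v(w)$, and put $w':=(1+\eps/2)w+\sqrt{\eps/j}\,(c_1+\cdots+c_j)$.
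Then
\[
\E\psi(w')\leq\psi(w)-\frac{\eps}{2}v(w)^2+O\big(\eps^2(1+v(w)^2)\big),
\qquad
\E e^{-w'/2}\leq e^{-\eps/16}e^{-w/2}.
\]
\end{lemma}

\begin{proof}
Let $X_w$ be an $\mathcal N(w,1)$ variable conditioned to be positive.
Its first four cumulants are $w+v$, $1-\psi''$, $-\psi'''$ and $-\psi''''$.
Hence $w+v>0$ and $\psi''=v(w+v)\in(0,1)$.
Together with $v(0)=\sqrt{2/\pi}$, this gives $v\leq1+w_-$.
For $w\leq0$, the variable $X_w$ is stochastically dominated by $X_0$, so $\psi'''$ and $\psi''''$ are bounded there.
Each derivative of $\psi$ is $v$ times a polynomial in $v$ and $w$, so it decays faster than any power of $w$ as $w\rightarrow\infty$.

Put $a(w):=w/2+v(w)$.
Then $a(w)\geq|w|/2$.
Also, $|a'|\leq1/2$ implies $a(w)\geq a(0)-|w|/2$.
Averaging these bounds gives $a(w)\geq a(0)/2>3/8$.
Write $w'=w+\eps a+\zeta$, where $\zeta$ is centered.
By direct calculation and Hoeffding's lemma,
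\[
\E\zeta^2\leq\eps,
\qquad
|\E\zeta^3|\leq2\eps^2v,
\qquad
\E\zeta^4=O(\eps^2),
\qquad
\E e^{-\zeta/2}\leq e^{\eps/8}.
\]
The exponential estimate follows at once.
For $\psi$, Taylor's theorem gives
\begin{align*}
\E\psi(w')
&\leq\psi(w+\eps a)+\frac\eps2\psi''(w+\eps a)+O\big(\eps^2(1+v)\big)\\
&\leq\psi(w)-\eps av+\frac\eps2\psi''(w)+O\Big(\eps^2\Big(1+v+a^2\sup_{[w,\infty)}\psi''+a\sup_{[w,\infty)}|\psi'''|\Big)\Big).
\end{align*}
The error is $O(\eps^2(1+v^2))$: for $w\leq0$ we have $a\leq v$, and for $w\geq0$ we have $a\leq1+w$ and the derivatives decay.
It remains to observe that $-av+\psi''/2=-v^2/2$.
\end{proof}

The walk may leave a few coordinates with the wrong sign.
We repair these with the AdaBoost update~\cite{FreundS:97}, rescaling before each step so that the cost does not depend on $m$.

\begin{lemma}
\label{lem.repair}
Let $\cC$ be an isotropic code of length $m$, take $g\in\{\pm1\}^m$ and $w\in\R^m$, and put $\Psi(w):=\sum_ie^{-w_i}$.
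Then some linear combination of $w$ and at most $6\Psi(w)$ members of $g\cC$ has all entries positive.
\end{lemma}

\begin{proof}
It suffices to show that if $w$ has a nonpositive entry, then one new term decreases $\Psi$ by $1/6$.
In this case $\Psi(\lambda w)\geq1$ for all $\lambda>0$, so there is a least $\lambda\geq1$ with $\lambda\frac{d}{d\lambda}\ln\Psi(\lambda w)\geq-1$.
Replace $w$ by $\lambda w$.
This does not increase $\Psi$, and it ensures that $\sum_iw_ie^{-w_i}\leq\Psi$.
Jensen's inequality with weights $e^{-w_i}/\Psi$ then gives $\sum_ie^{-2w_i}\geq\Psi/e$.
By \eqref{eq.parseval}, some $c\in\pm g\cC$ has $\sum_ic_ie^{-w_i}\geq\sqrt{\Psi/e}$.
Choosing $t$ with $\tanh t=(e\Psi)^{-1/2}$ gives
\[
\Psi(w+tc)\leq\Psi\cosh t-\sqrt{\Psi/e}\,\sinh t=\sqrt{\Psi^2-\Psi/e}\leq\Psi-\tfrac16.\qedhere
\]
\end{proof}

We can now assemble the pieces.
Each round uses a fresh random coset of the code, at the price of one extra variable.

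\begin{proof}[Proof of Theorem~\ref{thm.many}]
We first work with any parameters satisfying \eqref{eq.standing}.
Take $\cC$ from Lemma~\ref{lem.long}, put $T:=\lceil48\eps^{-1}\ln r\rceil$, and draw $g_0,\ldots,g_{T-1}\in\{\pm1\}^m$ independently.
By \eqref{eq.standing}, $T\leq\eps\min\{r,m/r\}$.
Starting from $w^{(0)}:=0$, we construct vectors $w^{(t)}\in\R^m$ that depend only on $g_0,\ldots,g_{t-1}$, and we track
\[
U_t:=\sum_{i=1}^m\Big(\psi(w^{(t)}_i)+\eps e^{\eps t/16}e^{-w^{(t)}_i/2}\Big).
\]

Given $w^{(t)}$, let $v^{(t)}:=(v(w_i^{(t)}))_{i=1}^m$ and $j_t:=\lceil\eps\|g_tv^{(t)}\|_\cC^2\rceil$.
Then $\sqrt{\eps/j_t}\,v^{(t)}$ is the mean of a probability distribution on $\pm g_t\cC$.
Draw $c^{(1)},\ldots,c^{(j_t)}$ independently from this distribution, and put
\[
w^{(t+1)}:=(1+\eps/2)w^{(t)}+\sqrt{\eps/j_t}\,\big(c^{(1)}+\cdots+c^{(j_t)}\big).
\]
Lemma~\ref{lem.step} applies in every coordinate, so we may fix an outcome of these draws for which
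\[
U_{t+1}\leq U_t-\frac\eps2\big(1-O(\eps)\big)\|v^{(t)}\|_2^2+O(\eps^2m).
\]
Since $U_0=(\ln2+\eps)m$ and $U_T\geq0$, it follows that $U_t\leq m$ for every $t$, and that
\begin{equation}
\label{eq.energy}
\sum_{t<T}\eps\|v^{(t)}\|_2^2\leq\big(1+O(\eps\ln r)\big)\,2m\ln2.
\end{equation}
In particular, $\sum_ie^{-w_i^{(t)}/2}$ is at most $mr$ for every $t$, and at most $m/r^2$ for $t=T$.
Apply Lemma~\ref{lem.repair} to $w^{(T)}/2$ and $g_0$.
The result is a vector with positive entries that is a linear combination of at most $\sum_tj_t+6m/r^2$ members of $\bigcup_tg_t\cC$.

Next, we bound $j_t$.
Put $K:=1+10\ln r$, and split $v^{(t)}=u+u'$ with $u_i:=\min\{v_i^{(t)},K\}$.
Since $v(w)\leq1+w_-$ and $x^2\leq3e^{x/2}$ for $x\geq0$, we have
\[
\|u'\|_2^2\leq3r^{-5}\sum_ie^{-w_i^{(t)}/2}\leq3m/r^4.
\]
Put $A_t:=(\|v^{(t)}\|_2^2+\eps K^2m)^{1/2}$.
The vector $b:=zu/A_t$ is independent of $g_t$ and satisfies the hypotheses of Lemma~\ref{lem.long}.
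By \eqref{eq.parseval} and a union bound over the $T\leq r$ rounds, the following holds for all $t<T$ with probability at least $1-e^{-m/r^{16}}$:
\[
\|g_tv^{(t)}\|_\cC\leq(1+\eps)\frac{A_t}{z}+\frac{2\sqrt m}{r^2}\leq(1+2\eps)\frac{A_t}{z}.
\]
On this event, \eqref{eq.energy} shows that the number of terms is at most
\begin{equation}
\label{eq.terms}
T+\frac{(1+2\eps)^2}{2r\ln2}\bigg(\sum_{t<T}\eps\|v^{(t)}\|_2^2+T\eps^2K^2m\bigg)+\frac{6m}{r^2}
\leq\big(1+O(\eps\ln^3r)\big)\frac mr.
\end{equation}

Suppose $k$ is at least the right-hand side of \eqref{eq.terms}.
We may realize the $g_t$ as $g_t=yg_t'$, where $y,g_0',\ldots,g_{T-1}'\in\{\pm1\}^m$ are independent.
Multiplying our positive vector by $y$ shows that, on the above event, the code generated by $\cC$ and the $g_t'$ $k$-represents $y$.
For some fixed choice of the $g_t'$, this code therefore fails on at most a fraction $e^{-m/r^{16}}$ of all $y$.
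Lemma~\ref{lem.square} with $s=\lceil16\log_2r\rceil$ gives $h(n,k)\geq m$, provided $n$ is at least
\begin{equation}
\label{eq.variables}
d+\log_2m+T+s=\log_2m+\big(1+O(\eps)\big)r.
\end{equation}

It remains to choose the parameters.
Given $n$ and $k$, let $\kappa$ be a large absolute constant, and put
\[
\eps:=\frac{\ln^4L}{\sqrt{\min\{k,L\}}},
\qquad
r:=\lfloor(1-\kappa\eps)L\rfloor,
\qquad
m:=\lfloor(1-\kappa\eps\ln^3L)kr\rfloor.
\]
The theorem is vacuous unless $\eps\ln^3L$ is smaller than a constant of our choice.
In that case $L$ and $r$ are large, and \eqref{eq.standing} holds because $m\geq kr/2$ and $k\geq\eps^{-2}\ln^8L$.
For large $\kappa$, the right-hand side of \eqref{eq.terms} is at most $k$.
Since $\log_2m\leq\log_2k+\eps L$, the quantity \eqref{eq.variables} is at most $\log_2k+L=n$.
Hence $h(n,k)\geq m=kL(1-O(\eps\ln^3L))$.
\end{proof}

\section{Conclusion and open problems}

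We have determined the order of $h(n,k)$ for all $n$ and $k$, and its leading constant for all $k=o(2^n)$ apart from five values.
Outside those values, restricting sparse halfspaces to the rows of the Walsh--Hadamard matrix costs nothing to first order.
Our upper and lower bounds still differ in the second-order term, and it is natural to ask whether the counting bound has the right size there.

\begin{problem}
Decide whether $h(n,k)=k(L+O(\log(L+2)))$ for all $k\notin\{2,4,6,8,10\}$.
\end{problem}

Proposition~\ref{prop.exceptions} shows that $k=2$ and $k=4$ are true exceptions.
For the other three values, our results give only $(k-1)n-O(\log n)\leq h(n,k)\leq kn+O(\log n)$.

\begin{problem}
Find the asymptotic behavior of $h(n,k)/n$ for $k=4,6,8,10$.
\end{problem}

Both of our constructions are probabilistic, which leaves an algorithmic question.

\begin{problem}
Construct an explicit shattered set of size $(1-o(1))kL$ on which any labeling can be fitted by a member of $C_{n,k}$ in $\operatorname{poly}(n,k)$ time.
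\end{problem}

\end{document}
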